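# A Direct Proof of Stability Guarantees for Recurrent Neural Network Controllers of Partially Observed Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent neural network (RNN) controllers can be kept stabilizing during training by imposing a linear matrix inequality (LMI) due to Gu et al. (2022). Their main theorem covers sector-bounded activations and plant uncertainty satisfying a $\rho$-hard integral quadratic constraint (IQC), with controller and filter states initially zero. It shows that the LMI bounds every closed-loop trajectory by a constant times $\rho^k$. We prove this theorem, with the same hypotheses and the same constant, by evaluating the LMI at one vector per time step and summing. The vector is chosen so that the terms introduced by convexification cancel. The proof needs no Schur complement, no linearizing matrix inequality and no S-procedure on the activations, and it inverts no matrix.

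## 1 Introduction

A controller that sees only part of the plant state generally needs memory, and RNNs are a flexible way to supply it. Training for reward does not by itself make the closed loop stable. Moreover, the usual Lyapunov condition is not jointly convex in the network weights and the stability certificate, so it is hard to enforce while learning.

Gu et al. (2022) address this by sequential convexification. They linearize the inverses of two certificate matrices $Q_1,Q_2$ around guesses $\bar P,\bar\Lambda$, and obtain an LMI onto which each policy gradient iterate is projected. Their main theorem says that this LMI guarantees stability.

Their proof undoes the convexification. A Schur complement brings in $Q_1^{-1}$ and $Q_2^{-1}$. Two applications of the linearizing inequality
$$2\bar P-\bar P^\top Q\bar P\preceq Q^{-1}\qquad(\bar P=\bar P^\top,\ Q\succ0) \tag{1}$$
remove the guesses. The result is rearranged into the nonconvex Lyapunov condition and combined with a quadratic constraint on the activations. Only then is it summed along a trajectory.

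**Paper contributions.** We show that the LMI can be summed as it stands. Its quadratic form has two free vector arguments, one paired with the next state and one with the activation inputs, and we choose them as follows.

- The first is $\bar P$ times the next state. The state term subtracted at one step is then exactly the one added at the following step.
- The second is $\bar\Lambda$ times the transformed activation output, with some signs reversed. The diagonal matrix $Q_2$ does not detect signs, so it drops out.

What remains is a telescoping sum and an eigenvalue estimate at each end. This proves both stability theorems of Gu et al. under their hypotheses: sector-bounded activations, zero initial controller and filter states and, for uncertain plants, a $\rho$-hard IQC. The theorems are theirs, and our contribution is the proof. As a by-product, for times $k\ge1$ we obtain a bound that is never worse than theirs and is sometimes strictly better.

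**Paper outline.** Section 2 reviews earlier arguments. Sections 3 and 4 state the theorems for linear and for uncertain plants, and Section 5 works through an example. Appendix A contains the proof, which covers both theorems and relies on no outside result.

**Notation.** We write $\mathbb S^n$ for the symmetric $n\times n$ matrices, $\mathbb S^n_{++}$ for the positive definite ones, and $\mathbb D^n_{++}$ for those that are also diagonal. The norm $\|\cdot\|$ is Euclidean, $(a,b)$ is a stacked column vector, and $0^0=1$. For $P\in\mathbb S^n_{++}$, $\operatorname{cond}(P)$ is the ratio of the largest eigenvalue to the smallest. From $X\succeq0$ we use only that $s^\top Xs\ge0$ for all $s$, so the guesses $\bar P,\bar\Lambda$ need not be symmetric.

## 2 Related Work

**Stability Guarantees for Neural Network Controllers.** The only proof of Theorems 3.1 and 4.1 that we know is the one in Gu et al. (2022). Junnarkar et al. (2022) adapt its Lyapunov argument to equilibrium networks and convexify by a change of variables. Wang et al. (2026) build on the guarantee in a training method. Calafiore and El Ghaoui (2026) give a short stability proof for static implicit controllers. They start from the Lyapunov condition for a fixed controller, so the passage from a convexified LMI does not arise. IQCs go back to Megretski and Rantzer (1997). The $\rho$-hard version, and the weighted summation that we also use, are from Lessard, Recht, and Packard (2016).

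**Linearized and Dilated Matrix Inequalities.** Tobenkin, Manchester, and Megretski (2017) and Revay, Wang, and Manchester (2020) prove stability of implicit models through inequalities of the type (1). Our choice of test vector has three precedents.

- De Oliveira, Bernussou, and Geromel (1999) recover a Lyapunov inequality from a dilated LMI by multiplying it by $[\,I\ \ {-A^\top}]$ and its transpose. This amounts to testing it on the current and next state.
- The closest precedent is in Tobenkin, Manchester, and Megretski (2017, proof of Theorem 4). To bound simulation error, they use the linearized expression itself as a storage function, with the next state error as a multiplier. Their storage function is positive definite. The corresponding expression here need not be, which is why we choose the last test vector differently from the others.
- Invariance under sign changes is a familiar tool in diagonal stability (Kaszkurewicz and Bhaya 2000; Aleksandrov, Mason, and Vorob'eva 2016).

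We have not seen a sign change used to cancel a linearized activation multiplier, or these ideas combined to prove the theorems below.

## 3 Partially Observed Linear Systems

### 3.1 Problem Formulation

The plant $G$ has state $x$, input $u$ and measured output $y$:
$$x(k+1)=A_Gx(k)+B_Gu(k),\qquad y(k)=C_Gx(k). \tag{2}$$
Given a controller and a rate $\rho\in[0,1]$, we want to bound $\|x(k)\|$ by a constant times $\rho^k\|x(0)\|$. This is exponential decay if $\rho<1$, and a uniform bound if $\rho=1$.

### 3.2 Controller Parameterization

The RNN has hidden state $\xi$, with $\xi(0)=0$, and obeys
$$\begin{aligned}
\xi(k+1)&=A_K\xi(k)+B_{K1}w(k)+B_{K2}y(k),\\
u(k)&=C_{K1}\xi(k)+D_{K1}w(k)+D_{K2}y(k),\\
v(k)&=C_{K2}\xi(k)+D_{K3}y(k),\\
w_i(k)&=\varphi_i(v_i(k)),\qquad i=1,\dots,n_\phi .
\end{aligned}\tag{3}$$
Each activation $\varphi_i$ lies in a sector $[\alpha_i,\beta_i]$ with $\alpha_i\le\beta_i$. That is, $(\varphi_i(\nu)-\alpha_i\nu)(\beta_i\nu-\varphi_i(\nu))\ge0$ for all real $\nu$.

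### 3.3 Loop Transformation

The sector condition says that $\varphi_i(\nu)$ is within $\frac{\beta_i-\alpha_i}{2}|\nu|$ of $\frac{\alpha_i+\beta_i}{2}\nu$. With $S_\phi=\operatorname{diag}\big(\frac{\alpha_i+\beta_i}2\big)$ and $L_\phi=\operatorname{diag}\big(\frac{\beta_i-\alpha_i}2\big)$, we may therefore write
$$w(k)=S_\phi v(k)+L_\phi z(k),\qquad |z_i(k)|\le|v_i(k)|\ \text{ for all } i, \tag{4}$$
taking $z_i=0$ if $\alpha_i=\beta_i$. Nothing else about the activations will be used.

### 3.4 Convex Lyapunov Condition

Let $\zeta=(x,\xi)\in\mathbb R^{n_\zeta}$. Substituting (4) into (2) and (3) gives
$$\zeta(k+1)=\mathcal A\zeta(k)+\mathcal Bz(k),\qquad v(k)=\mathcal C\zeta(k)+\mathcal Dz(k),$$
with the matrices listed in Appendix A.1.

**Theorem 3.1** (Gu et al. 2022, Theorem 3.1). *Let the plant (2) be in feedback with the controller (3), with sector-bounded activations and $\xi(0)=0$. Let $0\le\rho\le1$, $\bar P\in\mathbb R^{n_\zeta\times n_\zeta}$ and $\bar\Lambda\in\mathbb R^{n_\phi\times n_\phi}$. Suppose that $Q_1\in\mathbb S^{n_\zeta}_{++}$ and $Q_2\in\mathbb D^{n_\phi}_{++}$ satisfy*
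$$\begin{bmatrix}
\rho^2(2\bar P-\bar P^\top Q_1\bar P)&0&\mathcal A^\top&\mathcal C^\top\\
0&2\bar\Lambda-\bar\Lambda^\top Q_2\bar\Lambda&\mathcal B^\top&\mathcal D^\top\\
\mathcal A&\mathcal B&Q_1&0\\
\mathcal C&\mathcal D&0&Q_2
\end{bmatrix}\succeq0. \tag{5}$$
*Then, with $P=Q_1^{-1}$, we have $\|x(k)\|\le\sqrt{\operatorname{cond}(P)}\,\rho^k\|x(0)\|$ for every $x(0)$ and every $k\ge0$.*

This is the special case of Theorem 4.1 in which there is no uncertainty.

## 4 Partially Observed Nonlinear Systems with Uncertainty

Nonlinear and unmodeled dynamics are collected in a bounded causal operator $\Delta$ on sequences. The plant $F_u(G,\Delta)$ is
$$\begin{aligned}
x(k+1)&=A_Gx(k)+B_{G1}q(k)+B_{G2}u(k),\\
p(k)&=C_{G1}x(k)+D_{G1}q(k),\\
y(k)&=C_{G2}x(k),\qquad q=\Delta(p).
\end{aligned}\tag{6}$$
The operator $\Delta$ is described through a filter $\Psi$, with $\psi(0)=0$:
$$\begin{aligned}
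\psi(k+1)&=A_\psi\psi(k)+B_{\psi1}p(k)+B_{\psi2}q(k),\\
r(k)&=C_\psi\psi(k)+D_{\psi1}p(k)+D_{\psi2}q(k).
\end{aligned}\tag{7}$$

**Definition 4.1.** Let $M\in\mathbb S^{n_r}$ and $0\le\rho\le1$. The operator $\Delta$ satisfies the *$\rho$-hard IQC* given by $\Psi$ and $M$ if, for every input $p$, with $q=\Delta(p)$, and every $N\ge1$,
$$\sum_{k=0}^{N-1}\rho^{2(N-1-k)}\,r(k)^\top Mr(k)\ge0. \tag{8}$$

For $\rho>0$, dividing by $\rho^{2(N-1)}$ gives the usual definition, with weights $\rho^{-2k}$. Those weights are undefined at $\rho=0$, where (8) means that $r(k)^\top Mr(k)\ge0$ for each $k$.

Now let $\zeta=(x,\psi,\xi)\in\mathbb R^{n_\zeta}$. Equations (3), (4), (6) and (7) give
$$\begin{bmatrix}\zeta(k+1)\\ v(k)\end{bmatrix}=H\begin{bmatrix}\zeta(k)\\ q(k)\\ z(k)\end{bmatrix},\qquad
\begin{bmatrix}\zeta(k)\\ z(k)\\ r(k)\end{bmatrix}=R\begin{bmatrix}\zeta(k)\\ q(k)\\ z(k)\end{bmatrix}, \tag{9}$$
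where
$$H=\begin{bmatrix}\mathcal A&\mathcal B_1&\mathcal B_2\\ \mathcal C_1&\mathcal D_1&\mathcal D_2\end{bmatrix},\qquad
R=\begin{bmatrix}I&0&0\\0&0&I\\ \mathcal C_2&\mathcal D_3&\mathcal D_4\end{bmatrix}.$$
The blocks are listed in Appendix A.1, but their entries play no role in the proof.

**Theorem 4.1** (Gu et al. 2022, Theorem 4.1). *Let the plant (6) be in feedback with the controller (3), with sector-bounded activations, $\xi(0)=0$ and $\psi(0)=0$. Let $0\le\rho\le1$, and assume that $\Delta$ satisfies the $\rho$-hard IQC given by $\Psi$ and $M$ for each $M$ in a set $\mathcal M$. Let $\bar P\in\mathbb R^{n_\zeta\times n_\zeta}$ and $\bar\Lambda\in\mathbb R^{n_\phi\times n_\phi}$. Suppose that $Q_1\in\mathbb S^{n_\zeta}_{++}$, $Q_2\in\mathbb D^{n_\phi}_{++}$ and $M\in\mathcal M$ satisfy*
$$\begin{bmatrix}R^\top\Gamma R&H^\top\\ H&\operatorname{diag}(Q_1,Q_2)\end{bmatrix}\succeq0, \tag{10}$$
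*where*
$$\Gamma=\operatorname{diag}\big(\rho^2(2\bar P-\bar P^\top Q_1\bar P),\ \ 2\bar\Lambda-\bar\Lambda^\top Q_2\bar\Lambda,\ \ -M\big).$$
*Then, with $P=Q_1^{-1}$, every closed-loop trajectory satisfies*
$$\|x(k)\|\le\sqrt{\operatorname{cond}(P)}\,\rho^k\|x(0)\|\qquad\text{for all }k\ge0. \tag{11}$$

The proof is in Appendix A.2. As in the original, the theorem bounds trajectories and does not address their existence when $D_{G1}\ne0$.

**Remark 4.1.** Under the same hypotheses, the proof gives
$$\|x(k)\|^2\le\lambda_{\max}(Q_1)\,\rho^{2k}\,\zeta(0)^\top(2\bar P-\bar P^\top Q_1\bar P)\,\zeta(0)\qquad\text{for }k\ge1. \tag{12}$$
This follows from (16) and the first inequality of (17). By the second inequality of (17), it is never weaker than (11).

## 5 Numerical Example

Take the integrator $x(k+1)=x(k)+u(k)$ with $y=x$. Let the controller be $\xi(k+1)=0$, $v=y$, $u=-y+\frac12\operatorname{ReLU}(v)$. For the sector $[0,1]$ we have $z=|v|$ and $x(k+1)=\frac14(x(k)+z(k))$. Choose
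$$\rho=\tfrac56,\quad Q_1=I_2,\quad Q_2=8,\quad \bar P=\operatorname{diag}(\tfrac15,0),\quad \bar\Lambda=\tfrac18 .$$
At an arbitrary vector $(x,\xi,z,-a_1,-a_2,-b)$, the quadratic form of (5) equals
$$\Big(a_1-\frac{x+z}4\Big)^2+a_2^2+8\Big(b-\frac x8\Big)^2+\frac{(x-z)^2}{16},$$
so (5) holds.

Theorem 3.1 gives $|x(k)|\le(\frac56)^k|x(0)|$. Here $2\bar P-\bar P^\top Q_1\bar P=\operatorname{diag}(\frac9{25},0)$, so (12) improves this to $\frac35(\frac56)^k|x(0)|$ for $k\ge1$. The improved bound is attained at $k=1$ whenever $x(0)>0$. The example also shows that the linearized block can be singular, a case the proof must allow.

## 6 Conclusion

The stability guarantee of Gu et al. follows from their convex condition without a return to the nonconvex one. Along a trajectory, suitable test vectors make the linearized state terms telescope and the linearized multiplier cancel. We have treated only the stability theorems. Recursive feasibility of the projection step is a separate result, for which Gu et al. again use (1).

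# Supplementary Material

## A Proofs and Illustrations

### A.1 Dynamics of the Closed Loop

These formulas are recorded to identify (5) and (10) with the conditions of Gu et al. Substituting (4) into (3) produces the transformed weights
$$\begin{aligned}
\tilde A_K&=A_K+B_{K1}S_\phi C_{K2},&\tilde B_{K2}&=B_{K2}+B_{K1}S_\phi D_{K3},\\
\tilde C_{K1}&=C_{K1}+D_{K1}S_\phi C_{K2},&\tilde D_{K2}&=D_{K2}+D_{K1}S_\phi D_{K3}.
\end{aligned}$$
With $\zeta=(x,\psi,\xi)$, the blocks in (9) are
$$\mathcal A=\begin{bmatrix}A_G+B_{G2}\tilde D_{K2}C_{G2}&0&B_{G2}\tilde C_{K1}\\ B_{\psi1}C_{G1}&A_\psi&0\\ \tilde B_{K2}C_{G2}&0&\tilde A_K\end{bmatrix},$$
$$\mathcal B_1=\begin{bmatrix}B_{G1}\\ B_{\psi1}D_{G1}+B_{\psi2}\\0\end{bmatrix},\qquad
\mathcal B_2=\begin{bmatrix}B_{G2}D_{K1}L_\phi\\0\\ B_{K1}L_\phi\end{bmatrix},$$
$$\mathcal C_1=\begin{bmatrix}D_{K3}C_{G2}&0&C_{K2}\end{bmatrix},\qquad
\mathcal C_2=\begin{bmatrix}D_{\psi1}C_{G1}&C_\psi&0\end{bmatrix},$$
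$$\mathcal D_3=D_{\psi1}D_{G1}+D_{\psi2},\qquad \mathcal D_1=0,\quad\mathcal D_2=0,\quad\mathcal D_4=0.$$

For the linear plant, delete $p,q,\psi,r$ and set $B_{G2}=B_G$ and $C_{G2}=C_G$. Then $\mathcal B=\mathcal B_2$, $\mathcal C=\mathcal C_1$, $\mathcal D=0$ and $R=I$. Condition (10) becomes (5), and every term involving $M$ disappears.

### A.2 Proof of Theorems 3.1 and 4.1

*Proof.* Fix a trajectory and write time as a subscript. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $Q_1$, so that $\operatorname{cond}(P)=\lambda_{\max}/\lambda_{\min}$. Put
$$F(\zeta,a)=2a^\top\zeta-a^\top Q_1a .$$

*One step.* Fix $k$ and let $c=\bar\Lambda z_k$. Choose $b_i=\pm c_i$, with the sign that makes $b_iv_{k,i}\ge0$. Since $Q_2$ is diagonal and $|v_{k,i}|\ge|z_{k,i}|$,
$$b^\top Q_2b=c^\top Q_2c,\qquad b^\top v_k=\sum_i|c_i|\,|v_{k,i}|\ge c^\top z_k. \tag{13}$$
For any $a$, evaluate the quadratic form of (10) at $(\zeta_k,q_k,z_k,-a,-b)$. By (9),
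$$0\le\rho^2F(\zeta_k,\bar P\zeta_k)-F(\zeta_{k+1},a)-r_k^\top Mr_k+\big(2c^\top z_k-c^\top Q_2c\big)-\big(2b^\top v_k-b^\top Q_2b\big). \tag{14}$$
By (13), the first parenthesis is at most the second. Hence
$$F(\zeta_{k+1},a)+r_k^\top Mr_k\le\rho^2F(\zeta_k,\bar P\zeta_k)\qquad\text{for every }a. \tag{15}$$

*Summation.* Fix $N\ge1$. Apply (15) for $k=0,\dots,N-1$, taking $a=\bar P\zeta_{k+1}$ at every step except the last, where we take $a=\zeta_N/\lambda_{\max}$. Multiply the $k$-th inequality by $\rho^{2(N-1-k)}$ and add. The intermediate values of $F$ cancel, and the terms in $M$ have a nonnegative sum by (8). Thus
$$F(\zeta_N,\zeta_N/\lambda_{\max})\le\rho^{2N}F(\zeta_0,\bar P\zeta_0). \tag{16}$$

*The two ends.* We have $\lambda_{\min}\|a\|^2\le a^\top Q_1a\le\lambda_{\max}\|a\|^2$ for every $a$, and therefore
$$F(\zeta_N,\zeta_N/\lambda_{\max})\ge\frac{\|\zeta_N\|^2}{\lambda_{\max}},\qquad
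F(\zeta_0,a)\le2\|a\|\|\zeta_0\|-\lambda_{\min}\|a\|^2\le\frac{\|\zeta_0\|^2}{\lambda_{\min}}. \tag{17}$$
The last step is the maximum of a scalar quadratic in $\|a\|$. Since $\zeta_0=(x_0,0,0)$, inequalities (16) and (17) give
$$\|x_N\|^2\le\|\zeta_N\|^2\le\frac{\lambda_{\max}}{\lambda_{\min}}\,\rho^{2N}\|x_0\|^2 .$$
This is (11) for $N\ge1$. For $N=0$ it holds because $\operatorname{cond}(P)\ge1$. ∎

### A.3 Comparison with the Original Proof

| Step in Gu et al. (2022) | Counterpart above |
|---|---|
| Schur complement, introducing $Q_1^{-1}$ and $Q_2^{-1}$ | Not needed |
| Inequality (1) for $\bar P$, used at every time step | One scalar estimate at time $0$, in (17) |
| Inequality (1) for $\bar\Lambda$ | Not needed |
| Rearrangement into the nonconvex Lyapunov condition | Not needed |
| Quadratic constraint on the activations, with multiplier $Q_2^{-1}$ | The choice of signs in (13) |
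| Evaluation on a trajectory, weighted summation, eigenvalue bounds | Retained in (14), (16) and (17) |
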